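# An Inequality for Close Pairs under Nearly Log-concave Distributions, with Applications to the Empirical Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— Draw $N$ points from a log-concave distribution and call two of them neighbors if their distance is less than $r$. We prove that, with high probability, the following holds for all $r$ and all $2^N$ labelings at once: if both classes have average internal degree at least $D\ge C\log N$, then at least $cD^2$ pairs of neighbors have opposite labels. The constants are independent of the dimension, the distribution and the norm, and both orders are optimal. For $\beta$-log-concave distributions the result holds with a loss of $(\log N)^{O(\beta)}$. It gives a dimension-free bound on the empirical gap of every classifier in terms of nearest-neighbor distances. The proof rests on an isoperimetric inequality for pairs of points that involves neither a diameter nor a covariance. We also show that this inequality characterizes near log-concavity.**

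***Index Terms*— classification, empirical gap, isoperimetry, localization, random geometric graphs**

## I. Introduction

Caramanis and Mannor [1] showed that a nearly log-concave distribution puts substantial weight on the "no-man's land" between two well separated sets. They deduced that a sample is unlikely to stay far from the boundary of a fixed classifier. Their paper ends with two obstacles to going further. The first concerns the *empirical gap*, the least distance between two samples with different labels. In high dimension all samples are far apart, so the probability that the gap exceeds a given length has no useful dimension-free bound. The second is that a margin bound which is uniform over a family of classifiers must pay for the size of the family.

Both obstacles arise when separation is compared with a length fixed in advance. We compare it instead with the distances inside the classes. Can a sample be labeled so that, at some scale, both classes are tightly knit while few close pairs straddle them? We show that it cannot. The number of straddling pairs is at least quadratic in the degree of the sparser class, and neither the dimension nor the complexity of the classifier enters the bound.

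In Section II we describe the distributions and the notions of closeness that we allow. We use only that the set of close pairs is convex, so the results cover all norms and many divergences.

In Section III we prove the inequality for the distribution itself. If a point of either class has, on average, mass at least $\delta$ of neighbors in its own class, then the close pairs with opposite labels have mass at least $e^{-2\beta}\delta^2/800$. In Section IV we prove a converse. If such an inequality holds with constant $c$, and continues to hold when irrelevant features are appended, then the density is $\beta$-log-concave at its Lebesgue points, with $e^{-2\beta}=c$.

In Section V we prove the main result, which transfers the inequality to a sample, uniformly over all scales and labelings. In Section VI we deduce bounds on the gap and examine their tightness.

The inequalities of [1]–[3], and the recent proof of the Kannan–Lovász–Simonovits conjecture [4], control the neighborhood or the perimeter of a set. The standard passage from these to close pairs, through the conductance of the ball walk [2], involves the dimension. For samples, connectivity and optimal cuts are well understood when the dimension is fixed and $N\to\infty$ [5]–[7]. The finite-sample connectivity bounds of [8] apply to general densities in $\mathbb R^n$, but they either enlarge the Euclidean radius by $\sqrt2$ or require degrees exponential in $n$. Such an enlargement can turn an empty graph into a complete one when $n\gg\log N$. Results uniform in the dimension are known for special models, including the connectivity threshold on the sphere [9] and spectral concentration for spherical and Gaussian data [10]. Our results need no symmetry and do not change the radius.

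Section V borrows two ideas from graph algorithms. Merging components by exposing vertices in batches is the method used in [11]. Bounding a cut through its chance of surviving random contraction is due to Karger [12], and contractions that exploit a large minimum degree appear in [13].

## II. Nearly Log-Concave Densities and Convex Relations

Let $f$ be a Borel probability density on $\mathbb R^n$ with induced measure $\mu$. Write $x_\lambda=(1-\lambda)x_0+\lambda x_1$. Following [1], [3], we call $f$ *$\beta$-log-concave*, for $\beta\ge0$, if
$$f(x_\lambda)\ge e^{-\beta}f(x_0)^{1-\lambda}f(x_1)^{\lambda}\tag{II.1}$$
for all $x_0,x_1$ and $\lambda\in(0,1)$. By the inequality between arithmetic and geometric means, this implies
$$f(x_\lambda)\ge e^{-\beta}\left((1-\lambda)f(x_0)^{-1/n}+\lambda f(x_1)^{-1/n}\right)^{-n}\tag{II.2}$$
whenever $f(x_0)f(x_1)>0$. *Except in Section IV, our standing assumption is only* (II.2). For $\beta=0$ it describes Borell's convex measures [14], which include the multivariate Cauchy and Student distributions.

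*Lemma 1:* For compact $U,V$ and $\lambda\in[0,1]$,
$$\mu((1-\lambda)U+\lambda V)\ge e^{-\beta}\min\{\mu(U),\mu(V)\}.\tag{II.3}$$

PROOF. The endpoint case of the Borell–Brascamp–Lieb inequality [14], [15] concerns nonnegative integrable functions. It states that if $h(x_\lambda)\ge((1-\lambda)g_0(x_0)^{-1/n}+\lambda g_1(x_1)^{-1/n})^{-n}$ whenever $g_0(x_0)g_1(x_1)>0$, then $\int h\ge\min\{\int g_0,\int g_1\}$. Take $g_0=f1_U$, $g_1=f1_V$ and $h=e^\beta f1_{(1-\lambda)U+\lambda V}$. □

We use the localization lemma of [2] in the form given by Fradelizi and Guédon [16, Theorems 1 and 2]. Let $n\ge2$, and let $h_0,h_1$ be real upper semicontinuous functions on a compact convex set $K\subseteq\mathbb R^n$. Among the $(1/n)$-concave probability measures $\sigma$ on $K$ with $\int h_0\,d\sigma\ge0$, the maximum of $\int h_1\,d\sigma$ is attained at a point mass or at a measure on a segment with density $\ell^{n-1}$, where $\ell\ge0$ is affine. The uniform measure on a ball is $(1/n)$-concave. The following consequence requires no continuity of $f$.

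*Lemma 2:* Let $E_0,E_1$ be disjoint compact sets, let $O$ be open, and suppose that $\mu(E_i)>\alpha_i\mu(O)$ with $\alpha_i>0$, for $i=0,1$. Then some line carries a finite nonatomic measure $\nu$ that satisfies (II.3) for compact subsets of the line and has $\nu(E_i)>\alpha_i\nu(O)$ for $i=0,1$.

PROOF. For $n=1$ take $\nu=\mu$. Otherwise let $K$ be a closed ball containing $E_0\cup E_1$. The truncation $f_M=\min\{f,M\}$ satisfies (II.2). For large $M$, the bounded functions $g_i=f_M(1_{E_i}-\alpha_i1_O)$ have positive integrals over $K$. The Vitali–Carathéodory theorem gives bounded upper semicontinuous $h_i<g_i$ with positive integrals. Localization then gives a measure $\sigma$ of the above form with $\int g_i\,d\sigma>0$ for both $i$. It is not a point mass, because $E_0\cap E_1=\emptyset$.

Put $\nu=f_M\sigma$. Since $(u,\ell)\mapsto u^n/\ell^{n-1}$ is convex for $u,\ell>0$, the density $f_M\ell^{n-1}$ satisfies (II.2) in dimension one. The proof of Lemma 1 therefore applies to $\nu$. □

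*Definition 1:* A *convex relation* is a convex Borel set $S\subseteq\mathbb R^n\times\mathbb R^n$ that is invariant under $(x,y)\mapsto(y,x)$. The neighbors of $x$ form the set $S_x=\{y:(x,y)\in S\}$. For measurable $U,V$ put
$$Q(U,V)=\int_U\mu(S_x\cap V)\,d\mu(x),\qquad \delta(U)=\frac{Q(U,U)}{\mu(U)}\quad(\mu(U)>0).$$
For $p>0$, a nonempty measurable set $C$ is *$p$-dense* if $\mu(S_x\cap C)\ge p$ for every $x\in C$.

Thus $\delta$ is an average degree, and being $p$-dense is a condition on the minimum degree. The main example is $S=\{(x,y):\|x-y\|<r\}$ for an arbitrary norm.

Dense sets are found by peeling. Given $U$, put $U^0=U$ and
$$U^{s+1}=\{x\in U^s:\mu(S_x\cap U^s)\ge p\}.$$
The intersection of these sets is the *$p$-core* of $U$. We write $[U,V]$ for the union of all segments with one end in $U$ and the other in $V$.

*Lemma 3:* (a) The $p$-core of $U$ is either empty or $p$-dense. It is nonempty if $\delta(U)\ge2p$.

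(b) If $C_0,C_1$ are $p$-dense and $[C_0,C_1]$ is measurable, then $[C_0,C_1]$ is $e^{-\beta}p$-dense.

PROOF. The first claim follows from continuity of $\mu$ along decreasing sequences. If the core is empty, charge each pair of neighbors to a member that is removed no later than the other. This gives
$$Q(U,U)\le2\sum_s\int_{U^s\setminus U^{s+1}}\mu(S_x\cap U^s)\,d\mu(x)<2p\,\mu(U).$$
For (b), let $x_i\in C_i$ and let $W_i\subseteq S_{x_i}\cap C_i$ be compact. Convexity of $S$ gives $(1-\lambda)W_0+\lambda W_1\subseteq S_{x_\lambda}\cap[C_0,C_1]$. Now use Lemma 1 and inner regularity. □

## III. Isoperimetric Inequalities for Close Pairs

In this section the no-man's land consists of the points that have many neighbors in the opposite class. We bound its weight by the degree alone.

*Theorem 1:* Let $S$ be a convex relation and let $C_0,C_1$ be $p$-dense. Let $A_0,A_1$ be disjoint measurable sets with
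$$[C_0,C_1]\subseteq A_0\cup A_1,\qquad \mu(A_i\cap C_i)\ge p/2\quad(i=0,1).$$
Put $\epsilon=e^{-\beta}p/10$. Then the set
$$B=\bigcup_{i=0,1}\{x\in A_i:\mu(S_x\cap A_{1-i})\ge\epsilon\}$$
satisfies $\mu(B)\ge\epsilon$.

We argue by contradiction, in three steps.

1. We pass to a line on which $B$ is light compared with both classes.
2. In each class we find a product set $P_i\times W_i\subseteq S$, where $P_i$ lies on the line and $W_i$ has $\mu$-measure of order $p$.
3. We slide one product set to the other. At some moment its second factor has substantial mass in both classes, and then its entire first factor lies in $B$.

PROOF. Suppose that $\mu(B)<\epsilon$, and choose an open set $O\supseteq B$ with $\mu(O)<\epsilon$.

*Step 1:* Put $Y_i=A_i\cap C_i$ and $a_i=\mu(Y_i)\ge p/2$. Since $C_i\subseteq A_0\cup A_1$,
$$\mu(S_x\cap Y_i)>p-\epsilon\ge 0.9p\qquad\text{for }x\in Y_i\setminus B.\tag{III.1}$$
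Choose compact sets $E_i\subseteq Y_i\setminus B$ with $\mu(E_i)\ge a_i/2$, and let $m_i=\lceil2a_i/p\rceil\le4a_i/p$. Then $\mu(E_i)/m_i\ge p/8>e^\beta\mu(O)$. Lemma 2 gives a line and a measure $\nu$ on it with
$$\nu(E_i)/m_i>e^\beta\nu(O),\qquad i=0,1.\tag{III.2}$$

*Step 2:* Fix $i$. Since $E_i$ is compact and $\nu$ is nonatomic, there are points $z_0<\dots<z_{m_i}$ of $E_i$ on the line with $\nu(E_i\cap[z_{l-1},z_l])=\nu(E_i)/m_i$ for every $l$.

For each $y$, the set $\{l:(z_l,y)\in S\}$ is an interval of integers. Hence the sets $S_{z_{l-1}}\setminus S_{z_l}$ are pairwise disjoint, and one of them meets $Y_i$ in measure at most $a_i/m_i\le p/2$. For this $l$, (III.1) gives a compact set
$$W_i\subseteq Y_i\cap S_{z_{l-1}}\cap S_{z_l},\qquad \mu(W_i)\ge p/5.$$
Put $P_i=E_i\cap[z_{l-1},z_l]$. Then $P_i\times W_i\subseteq S$ by convexity, and $\nu(P_i)>e^\beta\nu(O)$ by (III.2).

*Step 3:* Let $P_\lambda=(1-\lambda)P_0+\lambda P_1$ and $W_\lambda=(1-\lambda)W_0+\lambda W_1$. Both sets lie in $[C_0,C_1]$, and $P_\lambda\times W_\lambda\subseteq S$. Inequality (II.3), applied to $\nu$ and to $\mu$, gives
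$$\nu(P_\lambda)>\nu(O),\qquad\mu(W_\lambda)\ge2\epsilon.\tag{III.3}$$

The compact sets $W_\lambda$ vary continuously in the Hausdorff metric, so $\lambda\mapsto\mu(W_\lambda\cap A_i)$ is upper semicontinuous. Thus the sets $J_i=\{\lambda:\mu(W_\lambda\cap A_i)\ge\epsilon\}$ are closed. They cover $[0,1]$ by (III.3), and $i\in J_i$. By connectedness they have a common element $\lambda$.

Every point of this $P_\lambda$ has neighbors of mass at least $\epsilon$ in each of $A_0$ and $A_1$. Therefore $P_\lambda\subseteq B\subseteq O$, contradicting (III.3). □

*Corollary 1:* For every convex relation, every measurable $A$, and all sets $U\subseteq A$ and $V\subseteq A^c$ of positive measure,
$$Q(A,A^c)\ge c\,\min\{\delta(U),\delta(V)\}^2,\tag{III.4}$$
with $c=e^{-2\beta}/800$.

PROOF. Let $p=\min\{\delta(U),\delta(V)\}/2$, which we may assume is positive. By Lemma 3, Theorem 1 applies to $A$, $A^c$ and the $p$-cores of $U$, $V$. It gives $2Q(A,A^c)\ge\epsilon\mu(B)\ge\epsilon^2$. □

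## IV. Necessity of Near Log-Concavity

Appending independent uniform features preserves $\beta$-log-concavity, so it does not affect the constant in Corollary 1. We now show that this property determines $\beta$ up to an additive constant.

*Theorem 2:* Let $f$ be any probability density on $\mathbb R^n$, let $\beta\ge0$, and put $c=e^{-2\beta}$.

(a) If (III.4) holds with this $c$ for all convex relations and all $A,U,V$, then (II.2) holds whenever $x_0,x_1,x_\lambda$ are Lebesgue points of $f$.

(b) If the hypothesis of (a) holds for $f\otimes1_{[0,1]^d}$ for every $d$, then (II.1) holds at all such triples.

PROOF. We may assume that $x_0\ne x_1$ and $f(x_0)f(x_1)>0$. Choose orthonormal coordinates in which $x_1-x_0$ points along the first axis. Put $u_i=f(x_i)^{-1/n}$ and $u_t=(1-t)u_0+tu_1$. For small $s>0$ let
$$W_t=x_t+su_t[-\tfrac12,\tfrac12]^n,\qquad S=\bigcup_{t\in[0,1]}W_t\times W_t.$$
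This is a convex relation, being a projection of the compact convex set $\{(t,y,y'):t\in[0,1],\ y,y'\in W_t\}$. As $s\to0$,
$$\delta(W_i)=\mu(W_i)=s^n(1+o(1)),\qquad i=0,1.$$

Let $A$ be the half-space of points whose first coordinate is less than that of $x_\lambda$. For small $s$ we have $W_0\subseteq A$ and $W_1\subseteq A^c$. If $W_t$ meets both sides, then $|t-\lambda|=O(s)$. So all pairs counted by $Q(A,A^c)$ lie in the product of two cubes of side $s(u_\lambda+O(s))$ that share a face centered at $x_\lambda$. Hence
$$Q(A,A^c)\le s^{2n}\left(u_\lambda^nf(x_\lambda)+o(1)\right)^2.$$
Now (III.4) gives $u_\lambda^nf(x_\lambda)\ge e^{-\beta}$, which proves (a).

For (b), apply (a) in dimension $n+d$, with the new coordinates fixed at the center of the cube. As $d\to\infty$, the mean of order $-1/(n+d)$ tends to the geometric mean. □

In particular, for *each* continuous density, the best constant in (III.4) that survives the addition of uniform features lies between $e^{-2\beta}/800$ and $e^{-2\beta}$, where $\beta$ is the least value for which (II.1) holds. (That constant is at most $1$, as is seen by taking $x_0,x_1$ close together in the proof.)

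## V. A Uniform Bound over All Classifiers

We now turn to samples. A *dissimilarity* is a symmetric Borel function $\rho:\mathbb R^n\times\mathbb R^n\to[0,\infty]$ with convex sublevel sets. Every norm or seminorm defines one. When the points represent histograms, so do the Hellinger, Jensen–Shannon and Wasserstein distances.

Let $X_1,\dots,X_N$ be independent with law $\mu$. The graph $G_r$ joins distinct $i,j$ if $\rho(X_i,X_j)<r$. Put
$$\Lambda_N=\left(4\log_2(4N)\right)^{3\beta/2},$$
so that $\Lambda_N=1$ for log-concave distributions.

*Theorem 3:* There are universal constants $c_1,c_2>0$ with the following property. Let $\rho$ be a dissimilarity, $N\ge2$ and $\eta\in(0,1)$. With probability at least $1-\eta$, the following holds simultaneously for all $r\in[0,\infty]$, all partitions of the sample into two classes, and all
$$D\ge c_1\Lambda_N\ln(N/\eta).$$
If each class contains a subgraph of $G_r$ of average degree at least $D$, then at least $c_2D^2/\Lambda_N^2$ edges of $G_r$ join the two classes.

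We first treat a fixed relation $S$, whose graph joins distinct $i,j$ if $(X_i,X_j)\in S$.

*Proposition 1:* Let $S$ be a convex relation, let $k\le N$ be a positive integer, let $\Lambda\ge\Lambda_N$, and put $\kappa=k/(60\Lambda)$. Call a partition of the sample *bad* if each class contains a subgraph of minimum degree at least $k$, and at most $\kappa^2/(2\cdot10^5)$ edges join the classes. Then
$$\Pr(\text{a bad partition exists})\le75N^2e^{-\kappa/1600}.$$

A union bound over partitions is too costly. Instead we use a sparse random subgraph $H$, in four steps.

1. We show that subgraphs of large minimum degree lie in a deterministic dense set $C$.
2. We construct $H$, without reference to any partition.
3. We use Theorem 1 to show that $H$ connects certain marked points of $C$, except with probability exponentially small in $\kappa$.
4. We show that, given a bad partition, $H$ separates these points with a much larger probability.

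PROOF. We may assume that $\kappa\ge96$, since otherwise the bound exceeds $1$. Put
$$p=\frac{k}{6N},\qquad q=\frac{e^\beta p}{\Lambda},\qquad \epsilon=\frac{e^{-\beta}q}{10}=\frac\kappa N,$$
$$m=\lfloor\kappa\rfloor,\qquad R=\lfloor\kappa/48\rfloor,\qquad L=\lceil\log_2(2N)\rceil.$$

*Step 1:* Peel $\mathbb R^n$ at level $p$, obtaining Borel sets $C^0\supseteq C^1\supseteq\cdots$ with intersection $C$. Given that $X_i=x\in C^s\setminus C^{s+1}$, the probability that it has $k$ or more neighbors in $C^s$ is at most $(eNp/k)^k\le2^{-k}$. Outside an event of probability $N2^{-k}$, this happens for no sample point.

In that case every subgraph of minimum degree at least $k$ lies in $C$, since otherwise its earliest peeled vertex gives a contradiction. It remains to bound the probability of the event $\mathcal B$ that some bad partition has more than $k$ points of $C$ in each class. We may assume that $C\neq\emptyset$, so that $C$ is $p$-dense.

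Let $T_j$ be the set of convex combinations of at most $j$ points of $C$. It is a continuous image of a Borel set, and so is measurable. We have
$$T_1=C,\qquad T_{j+1}=[T_j,T_1],\qquad T_j=[T_{\lceil j/2\rceil},T_{\lfloor j/2\rfloor}]\quad(j\ge2).$$
By Lemma 3(b) and induction, $T_j$ is $e^{-\beta\lceil\log_2j\rceil}p$-dense. Since $e^{\beta(1+\lceil\log_2L\rceil)}\le(4L)^{\beta/\ln2}\le\Lambda$, the sets $T_1,\dots,T_L$ are all $q$-dense. The *level* of $x\in T_L$ is the least $j$ with $x\in T_j$.

*Step 2:* Replace the sample by a Poisson process of intensity $N\mu$. We will condition on its having $N$ points at the end. Independently, each point is *discarded* with probability $1/3$, made a *landmark* with probability $1/3$, or placed in *batch* $t$ with probability $1/(3R)$, for $t=1,\dots,R$. The landmarks and the batches are independent Poisson processes. Each batch has intensity $b\mu$, where $b=N/(3R)$ and $b\epsilon\ge16$.

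Call a point $x\in T_L$ of level $j$ *supported* if at least $2m$ landmarks other than $x$ lie in $S_x\cap T_j$. Let $Z$ be the set of unsupported points of $T_L$. Let $\mathcal G$ be the event that $Z$ contains no landmark and $\mu(Z)\le\epsilon/2$.

For a fixed $x$, the relevant count is Poisson with mean at least $qN/3\ge10\kappa/3$. It is less than $2m$ with probability at most $e^{-\kappa/4}$. The Mecke formula and Markov's inequality give
$$\Pr(\mathcal G^c)\le(N/3+2/\epsilon)e^{-\kappa/4}\le Ne^{-\kappa/4}.\tag{V.1}$$

If $\mathcal G$ fails, $H$ has no edges. Otherwise it has three kinds.

(i) Every edge between two points of the same batch is included.

(ii) Every edge between a batch point and a landmark is included independently with probability $1/m$.

(iii) Edges between landmarks are added in stages $j=1,\dots,L$. In stage $j$, a *small piece* is a component, with respect to the edges of kind (iii) added so far, that consists of at most $m$ landmarks, all of level $j$. While small pieces exist, take one of least size and choose a vertex $v$ in it uniformly. Join $v$ to a uniformly chosen neighboring landmark in $T_j$ outside the piece. There are at least $m$ choices, since $v$ is supported.

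By induction on the stages, these last edges ensure that
$$\text{a component with a landmark in }T_j\text{ has more than }m\text{ landmarks in }T_j.\tag{V.2}$$
Also, each time a piece is processed, it either ceases to be small or at least doubles in size.

*Step 3:* Let $\mathcal F$ be the event that there are at most $N$ landmarks and that two landmarks in $C$ lie in different components of $H$. We claim that
$$\Pr(\mathcal F)\le3Ne^{-\kappa/768}.\tag{V.3}$$

Condition on the landmarks and on the edges of kind (iii). Assume that $\mathcal G$ holds and that there are at most $N$ landmarks. Expose the batches in order, together with their edges in $H$. Let $g_j(t)$ be the number of components that contain a landmark in $T_j$ after $t$ batches.

Suppose that $g_1(t)\ge2$. Fix $j<L$ and a component $\Gamma$ counted by $g_j(t)$. We show that, with conditional probability at least $1/2$, the next batch joins $\Gamma$ to another component counted by $g_{j+1}(t)$. Put
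$$A_0=\{x\in T_{j+1}:S_x\text{ contains at least }m\text{ landmarks of }\Gamma\},\qquad A_1=T_{j+1}\setminus A_0.$$
A point of $A_1\setminus Z$ has at least $m$ neighboring landmarks in $T_{j+1}$ outside $\Gamma$.

Call a new point in $A_0$ *attached* if an edge of $H$ joins it to a landmark of $\Gamma$. Call a new point in $A_1$ attached if an edge of $H$ joins it to a landmark in $T_{j+1}$ outside $\Gamma$. Among $a\le m$ given edges eligible under (ii), at least one is included with probability $1-(1-1/m)^a\ge a/(2m)$. In particular, each new point of $T_{j+1}\setminus Z$ is attached with probability at least $1/2$. There are three cases.

*Case 1:* $\mu(A_0\cap T_j)<q/2$. By (V.2), choose a set $I$ of $m$ landmarks of $\Gamma$ in $T_j$. Each has neighbors of mass at least $q/2-\epsilon/2\ge\epsilon$ in $A_1\setminus Z$. Hence
$$\int_{A_1\setminus Z}\frac{|S_x\cap I|}{m}\,d\mu(x)\ge\epsilon.$$
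Being attached and being joined to $I$ depend on disjoint sets of edges. The number of new points in $A_1\setminus Z$ with both properties is therefore Poisson with mean at least $b\epsilon/4\ge4$. Any one of them makes the required connection.

*Case 2:* $\mu(A_1\cap T_1)<q/2$. Since $g_1(t)\ge2$, we can choose a set $I$ of $m$ landmarks in $T_1$ from a component other than $\Gamma$. Each has neighbors of mass at least $\epsilon$ in $A_0\setminus Z$. The argument of Case 1 applies, with $A_0$ in place of $A_1$.

*Case 3:* Both measures are at least $q/2$. Theorem 1 applies to the $q$-dense sets $T_j$ and $T_1$, and gives $\mu(B\setminus Z)\ge\epsilon/2$. Split the batch into two independent Poisson halves. Except with probability $e^{-b\epsilon/8}$, the first half contains an attached point $x\in B\setminus Z$.

This point has neighbors of mass at least $\epsilon/2$ on the opposite side and outside $Z$. Except with conditional probability $e^{-b\epsilon/8}$, the second half contains an attached such neighbor $y$. The edge $xy$ is of kind (i), and completes the connection. The total failure probability is at most $2e^{-2}<1/2$.

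Merging $h\ge2$ components reduces their number by at least $h/2$. So in the next batch $g_{j+1}$ decreases by at least $g_j(t)/4$ in conditional expectation, for every $j<L$. Put $\Phi_t=\sum_{j=1}^L2^{-j}g_j(t)$. As long as $g_1(t)\ge2$, we have $\Phi_t\ge1$ and $2^{-L}g_L(t)\le1/2$. Hence
$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t-\tfrac18\left(\Phi_t-2^{-L}g_L(t)\right)\le\tfrac{15}{16}\Phi_t.$$
Since $\Phi_0\le N$ and $g_1$ is nonincreasing, the conditional probability that $g_1(R)\ge2$ is at most $N(15/16)^R\le2Ne^{-\kappa/768}$. Together with (V.1), this proves (V.3).

*Step 4:* Fix a configuration of exactly $N$ points in $\mathcal B$, and a partition that witnesses this. Let $F$ be the set of edges between its classes, and let $\chi(v)$ be the number of edges of $F$ at $v$. Call $v$ *heavy* if $\chi(v)\ge m/2$. There are at most $4|F|/m<k$ heavy vertices. We can therefore choose vertices $v_0,v_1\in C$, one from each class, that are not heavy.

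We bound from below the probability that $v_0,v_1$ are landmarks and $H$ avoids $F$. This event implies $\mathcal F$. We repeatedly use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

First require that $v_0,v_1$ be landmarks and that all heavy vertices be discarded. This has probability at least $3^{-2-4|F|/m}$.

Next reveal the remaining assignments in one class. Each remaining vertex $v$ of the other class avoids the batches of its $F$-neighbors with probability at least $1-\min\{\chi(v),R\}/(3R)\ge e^{-\chi(v)/R}$. These events are independent, so the edges of kind (i) avoid $F$ with probability at least $e^{-|F|/R}$.

Given any such assignment, the edges of kind (ii) avoid $F$ with probability at least $e^{-2|F|/m}$.

Finally consider kind (iii). When a piece $P$ is processed, the conditional probability of choosing an edge of $F$ is at most
$$x_P=\frac1{m|P|}\sum_{v\in P}\chi(v)\le\frac12.$$
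The sizes of the successive processed pieces containing a given vertex at least double. Thus $\sum_Px_P\le(2/m)\sum_v\chi(v)=4|F|/m$ on every run. The indicator of having avoided $F$ so far, multiplied by the product of $e^{2x_P}$ over the pieces processed so far, is a submartingale starting at $1$. Hence all these edges avoid $F$ with probability at least $e^{-8|F|/m}$.

Multiplying, and using $m\ge\kappa/2$ and $R\ge\kappa/96$, we obtain
$$\Pr(\mathcal F\mid\text{configuration})\ge\tfrac19e^{-125|F|/\kappa}\ge\tfrac19e^{-\kappa/1600}.$$
The Poisson process has exactly $N$ points with probability at least $1/(e\sqrt N)$, and conditionally it is then our original sample. Comparison with (V.3) gives, for that sample,
$$\Pr(\mathcal B)\le27eN^{3/2}e^{-\kappa/768+\kappa/1600}\le74N^2e^{-\kappa/1600}.$$
Adding the term $N2^{-k}$ from Step 1 completes the proof. □

*Proof of Theorem 3:* The statement is vacuous for small $N$ if $c_1$ is large, so assume $N\ge3$. For each pair $i<j$, condition on $X_i,X_j$ and consider the convex relation
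$$S^{ij}=\{(x,y):\rho(x,y)\le\rho(X_i,X_j)\}.$$
Apply Proposition 1 to this relation and the other $N-2$ points, with $\Lambda=\Lambda_N$, for every integer $k$ with $(c_1/3)\Lambda_N\ln(N/\eta)\le k\le N-2$. For $c_1=4\cdot10^6$, the probability that any of these applications has a bad partition is at most $75N^5(N/\eta)^{-12}\le\eta$.

Suppose that none does, and let $r$, $D$ and the partition satisfy the hypothesis of the theorem. Choose an edge $ij$ of $G_r$ that maximizes $\rho(X_i,X_j)$. Then $G_r$ is the graph of $S^{ij}$.

By deleting vertices of degree less than $D/2$, we find in each class a subgraph of minimum degree at least $D/2$. After $i$ and $j$ are removed, these subgraphs have minimum degree at least $k=\lfloor D/2\rfloor-2\ge D/3$. The induced partition is not bad. The number of edges between the classes therefore exceeds
$$\frac{1}{2\cdot10^5}\left(\frac{D}{180\Lambda_N}\right)^2.\qquad\square$$

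## VI. Bounding the Size of the Gap

For a classifier $h$, the empirical gap of [1] is
$$\operatorname{gap}(\boldsymbol X_N;h)=\min\{\rho(X_i,X_j):h(X_i)\ne h(X_j)\},$$
with $\min\emptyset=\infty$. For a fixed classifier, Theorem 1 gives a counterpart for the gap of the margin bound in [1, Corollary 6].

*Corollary 2:* Let $S=\{\rho<r\}$. Let $h$ be a measurable classifier whose two classes have positive measure and $\delta(\cdot)\ge\delta_0>0$. Then
$$\Pr\left(\operatorname{gap}(\boldsymbol X_N;h)\ge r\right)\le2\exp\left(-e^{-\beta}\delta_0\lfloor N/2\rfloor/20\right).$$

PROOF. As in Corollary 1, Theorem 1 applies with $\epsilon=e^{-\beta}\delta_0/20$. The first $\lfloor N/2\rfloor$ samples miss $B$ with probability at most $e^{-\epsilon\lfloor N/2\rfloor}$. Given one of them in $B$, the same bound holds for the probability that the remaining samples miss its neighbors in the opposite class. □

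Theorem 3 allows the classifier to be chosen after seeing the data. For an integer $1\le s\le N/2$, let $\operatorname{gap}^*(s)$ be the largest gap among labelings with at least $s$ points in each class. Let $r_k(s)$ be the $s$th largest of the $N$ distances from a sample point to its $k$th nearest neighbor, taken to be infinite if $k\ge N$.

*Corollary 3:* Let $k=\lceil2c_1\Lambda_N\ln(N/\eta)\rceil$. With probability at least $1-\eta$,
$$r_1(s)\le\operatorname{gap}^*(s)\le r_k(\lceil s/2\rceil)\qquad\text{for all }1\le s\le N/2.$$

PROOF. For the lower bound, let one class consist of the $s$ points farthest from their nearest neighbors.

For the upper bound, take any admissible labeling and let $r$ be its gap. No edge of $G_r$ joins the classes, so by Theorem 3 one class has average degree less than $k/2$. More than half of its points have degree less than $k$. Each of these points is at distance at least $r$ from its $k$th nearest neighbor. □

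Thus the large gaps observed in [1] in high dimension are explained by the sparsity of the sample. For log-concave data, whatever the labeling, most points of one class have only $O(\log N)$ samples closer to them than the gap.

We close with an example showing that both orders in Theorem 3 are needed. Let $n=1$, and let $f$ be proportional to $1$ on $[0,1]\cup[2,3]$, to $e^{-\beta}$ on $(1,2)$, and zero elsewhere. This density is $\beta$-log-concave. With probability tending to one, every threshold in $(1,2)$ leaves at least $N/4$ points on each side. For $r\le1/2$, each side is covered by at most $3/r$ half-open intervals of length $r$. By the Cauchy–Schwarz inequality, both classes then have average degree at least $Nr/12-1$ in $G_r$.

For the threshold $3/2$, the expected number of edges between the classes is at most $e^{-2\beta}(Nr)^2/8$. Hence the quadratic dependence on $D$ cannot be improved.

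Now take $r=e^\beta(\ln N)/N$. The interval $(1,2)$ contains $\lfloor1/r\rfloor$ disjoint open intervals of length $r$. Each is empty with probability at least $(1-o(1))N^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them is empty with probability tending to one. A threshold placed there gives two classes of average degree of order $e^\beta\ln N$ with no edge between them.

Theorem 3 is therefore optimal up to universal constants when $\beta=0$. For $\beta>0$, the example shows that $\Lambda_N$ cannot be replaced by anything of smaller order than $e^\beta$. We do not know whether its power of $\log N$ can be removed. That factor comes only from the sets $T_j$ in Proposition 1, and it is absent from Theorem 1 and Corollaries 1 and 2.
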